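# The cost of relative errors in hybrid proximal methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid proximal method of Gárciga Otero and Svaiter finds the zero of a maximal monotone operator closest to the initial iterate, while admitting relative errors in its subproblems. We ask how fast any deterministic method can find that zero from the same information. The regularizing function is a power of the norm centered at the initial iterate, and the operators satisfy a global Lipschitz error bound. Accuracy is the worst-case Bregman distance after $k$ subproblems.

In a uniformly convex and uniformly smooth space in which $\ell_q$, $q\ge2$, is finitely representable, every fixed positive tolerance forces an error of order at least $k^{-1/(q-1)}$. This holds even for normal cone operators, for which one exact subproblem suffices. In infinite dimensional $L^p$ and Sobolev spaces with $p\ge 2$, the hybrid method attains this bound with $q=p$, when it uses the $p$-th power of the norm and parameters bounded away from zero and infinity. With exact subproblems it has order $1/k$ for every $1<p<\infty$, which is optimal for such parameters. Thus, for $p>2$, an arbitrarily small fixed relative error changes the exponent of the complexity.

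## 1 Introduction

Let $T:B\to\mathcal P(B^*)$ be a maximal monotone operator on a Banach space $B$, with $S=T^{-1}(0)\neq\emptyset$. Proximal methods learn about $T$ by solving subproblems

$$0\in T(x)+\lambda[f'(x)-f'(y)],\tag{1}$$

where $f$ is a regularizing function with Bregman distance $D_f$. Building on Haugazeau [6] and Solodov and Svaiter [17], Gárciga Otero and Svaiter [4] combined (1) with a Bregman projection onto two half-spaces; see [1] for a related exact scheme. Their Corollary 4.4 accepts any triple $(\tilde x,v,\epsilon)$ such that

$$v\in T^\epsilon(\tilde x),\qquad e=v+\lambda[f'(\tilde x)-f'(y)],\tag{2}$$

$$\|e\|\,\|\tilde x-y\|+\epsilon\le\sigma\lambda D_f(\tilde x,y),\qquad e=0\ \text{ if }\ \tilde x=y,\tag{3}$$

with $\sigma=1$. If $\lambda$ and $e/\lambda$ stay bounded, the iterates converge strongly to the Bregman projection $\hat x$ of the initial iterate $x^0$ onto $S$. No rate is given.

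We study rates under the classical error bound

$$\operatorname{dist}(x,S)\le\kappa\|v\|\qquad\text{for all }x\in B,\ v\in T(x).\tag{4}$$

In Hilbert spaces, conditions of this kind give linear convergence of the proximal point method to some solution [9], and hybrid steps preserve linear rates in the presence of relative errors [16]. This suggests three questions.

1.) At what rate does the method of [4] approach the closest solution?

2.) Can another method make better use of the same subproblems?

3.) Do relative errors affect the rate in nonhilbertian spaces?

We take $f=\frac1r\|\cdot-x^0\|^r$ and consider deterministic methods. The main result, Theorem 4.3, concerns uniformly convex and uniformly smooth spaces in which $\ell_q$, $q\ge2$, is finitely representable. For each $\sigma\in(0,1]$ and all large $k$, no method guarantees a Bregman distance smaller than a constant times $(\sigma^q/k)^{1/(q-1)}$. The bound holds for every $r>1$ and every choice of the points $y$ and the parameters $\lambda$.

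We then show that the method of [4] matches this bound in $L^p$ and $W^{m,p}$ when $r=p\ge2$ and the parameters lie in a compact subinterval of $(0,\infty)$. In $\ell_p$, under the same assumptions and with $\kappa>0$, the optimal error is

$$\frac1k+\Big(\frac{\sigma^p}{k}\Big)^{1/(p-1)}$$

up to constants independent of $k\ge1$ and $\sigma\in[0,1]$. In $\ell_4$, for example, accuracy $\delta$ costs about $\delta^{-1}$ exact subproblems, but about $\delta^{-3}$ subproblems with any fixed positive tolerance. The loss comes from the residual $e$: the enlargement $\epsilon$ alone leaves the order $1/k$ intact.

The closest earlier work that we know is that of Pang [13]. He proved an $O(1/k)$ rate for a Haugazeau-type method in $\mathbb R^n$, with a smooth strongly convex objective and a linear metric inequality. He also showed that this order is optimal within a model of projection algorithms. His argument uses quadratic upper and lower bounds on the objective, which are not both available in $L^p$ for $p\neq2$. Other related Hilbertian lower bounds concern fixed point residuals [14] and solution selection without an error bound [18].

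We use the resisting oracle technique of Nemirovsky and Yudin [12], including their rule for choosing signs. The exponent $1/(q-1)$ comes from balancing a $q$-th power against a maximum of linear functions, in the tradition of uniformly convex minimization [7]. Transferring lower bounds through nearly Euclidean sections is also a known device [5]. The main new steps are the following. First, criterion (3) can reduce a proximal step to a separation oracle in every space of our class. Second, a comparison with Tikhonov regularized solutions gives the rate of the hybrid method without two-sided quadratic bounds.

## 2 Preliminaries

Throughout, $B$ is an infinite dimensional, uniformly convex and uniformly smooth real Banach space. After a translation,

$$x^0=0,\qquad f=\tfrac1r\|\cdot\|^r,\qquad r>1,$$

so $\hat x$ is the zero of least norm. We abbreviate $D_f$ to $D$:

$$D(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle=f(y)+(r-1)f(x)-\langle f'(x),y\rangle.\tag{5}$$

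The map $f'$ is positively homogeneous of degree $r-1$, with $\|f'(x)\|=\|x\|^{r-1}$. The function $f$ satisfies the assumptions H1–H3 of [4], two of which we use directly:

H2: $D(y,x)$ is bounded away from zero when $x$ is bounded and $\|y-x\|$ is bounded away from zero.

H3: $f'$ is uniformly continuous on bounded sets.

For $\epsilon\ge0$, the relation $v\in T^\epsilon(x)$ means that $\langle v'-v,x'-x\rangle\ge-\epsilon$ whenever $v'\in T(x')$.

For $\kappa\ge0$, let $\mathcal T_\kappa$ be the class of maximal monotone operators that have zeros, satisfy (4), and obey the normalization $1/2\le\|\hat x\|\le2$. The normal cone operator $N_K$ of a nonempty closed convex set $K$ satisfies (4) with $\kappa=0$.

An *$\eta$-embedding* is a linear map $U:\ell_q^N\to B$ with

$$(1+\eta)^{-1}\|t\|_q\le\|Ut\|\le(1+\eta)\|t\|_q\qquad\text{for all }t.$$

The space $\ell_q$ is *finitely representable* in $B$ if such maps exist for all $N$ and all $\eta>0$. We may then also require the first unit vector to have an image of norm one. Finite representability holds for $q=2$ by Dvoretzky's theorem, and for $q=\inf\{s: B\text{ has cotype }s\}$ by the Maurey–Pisier theorem [10, 11].

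The first lemma uses the Brøndsted–Rockafellar argument for enlargements; see [3].

**Lemma 2.1.** *If $T\in\mathcal T_\kappa$ and $v\in T^\epsilon(x)$, then $\operatorname{dist}(x,S)\le\kappa\|v\|+2\sqrt{\kappa\epsilon}$.*

*Proof.* Let $J$ be the normalized duality map and let $\mu>0$. Since $T+\mu J(\cdot-x)$ is onto, there is $v'\in T(x')$ with $v-v'=\mu J(x'-x)$. The definition of $T^\epsilon$ gives $\mu\|x'-x\|^2\le\epsilon$. By (4),

$$\operatorname{dist}(x,S)\le\|x-x'\|+\kappa\|v'\|\le\sqrt{\epsilon/\mu}+\kappa\|v\|+\kappa\sqrt{\mu\epsilon}.$$

Take the infimum over $\mu$. ∎

The next estimates are standard; for the first one see also [8]. We write $p'=p/(p-1)$.

**Lemma 2.2.** *Let $B$ be a closed subspace of an $L^p$ space, $1<p<\infty$, and let $r=p$.*

*a) For some $C=C(p)$ and all $x,y,w$,*
$$D(x,y)\le C\,D(y,x),\qquad D(x,y)\le C\,[D(w,x)+D(w,y)].$$

*b) For $\|x\|,\|y\|\le R$, each of*
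$$|f(x)-f(y)|^2,\qquad\|x-y\|^{\max\{p,2\}},\qquad\|f'(x)-f'(y)\|^{\max\{p',2\}}$$
*is at most $C(p,R)\,D(x,y)$.*

*c) If $p\ge2$ and $\|x\|,\|y\|\le R$, then $D(x,y)\le C(p,R)\|x-y\|^2$.*

*Proof.* Put $Vx=|x|^{p/2}\operatorname{sgn}x$. For scalars, $D(s,t)$ and $(Vs-Vt)^2$ are continuous, homogeneous of degree $p$, and positive off the diagonal. Their ratio tends to $2(p-1)/p^2$ at every nonzero diagonal point. By compactness and integration, $D(x,y)$ is comparable to $\|Vx-Vy\|_2^2$. This proves a). It also proves the first bound in b), since $pf(x)=\|Vx\|_2^2$.

The Mazur map $x\mapsto|x|^{a/b}\operatorname{sgn}x$ from $L^a$ to $L^b$ is Hölder continuous on balls with exponent $\min\{1,a/b\}$ [2, Section 9.1]. The cases $(a,b)=(2,p)$, $(2,p')$ and $(p,2)$ give the remaining bounds. Restricting a functional to $B$ does not increase its norm. ∎

## 3 The algorithm and its competitors

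A *query* is a pair $(y,\lambda)\in B\times(0,\infty)$. For $0\le\sigma\le1$, a *$\sigma$-answer* to it is a triple $(\tilde x,v,\epsilon)$ satisfying (2)–(3). A $0$-answer is the exact solution of (1).

A *$k$-step method* makes $k$ queries and returns a point $\bar x\in B$. Each query, and the output, may be an arbitrary deterministic function of the preceding answers. The method may know $B,r,\kappa,\sigma$ and $k$. Its *Bregman error* and *norm error* on a class of operators are the suprema of $D(\hat x,\bar x)$ and $\|\hat x-\bar x\|$ over that class and over all admissible answers.

In our setting, the method of [4] reads as follows.

**Algorithm I:**

1. Start at $x^0=0$.

2. Obtain a $1$-answer $(\tilde x^k,v^k,\epsilon_k)$, with residual $e^k$, to the query $(x^k,\lambda_k)$.

3. Let $x^{k+1}$ minimize $f$ on $H_k\cap W_k$, where
$$H_k=\{x:\langle v^k,x-\tilde x^k\rangle\le\epsilon_k\},\qquad W_k=\{x:\langle f'(x^k),x-x^k\rangle\ge0\}.$$

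Returning $x^k$ gives a $k$-step method. By [4, Proposition 3.1], the iterates exist and $S\subset H_k\cap W_k$. Put

$$\delta_k=f(\hat x)-f(x^k),\qquad\Delta_k=\delta_k-\delta_{k+1}.$$

Since $\hat x$ and $x^{k+1}$ belong to $W_k$,

$$D(\hat x,x^k)\le\delta_k,\qquad D(x^{k+1},x^k)\le\Delta_k.\tag{6}$$

In particular, $\delta_k$ is nonincreasing and $\|x^k\|\le\|\hat x\|$.

## 4 Complexity analysis

All our lower bounds rest on one family of polyhedra. Given $k\ge1$, $2\le q<\infty$ and $0<\theta\le1$, put

$$n=2k,\qquad h=(\theta/n)^{1/(q-1)},\qquad\omega=\theta h=nh^q=(\theta^q/n)^{1/(q-1)}\le1.\tag{7}$$

Let $N\ge n+1$ and number the coordinates from $0$. For $\xi\in\{-1,1\}^n$ define

$$Q(\xi)=\{t\in\ell_q^N:\ t_0+\theta\xi_it_i\ge1,\ 1\le i\le n\},\qquad t(\xi)=\frac{(1,h\xi_1,\dots,h\xi_n,0,\dots,0)}{1+\omega}.$$

**Lemma 4.1.** *a) The unique point of least norm in $Q(\xi)$ is $t(\xi)$, and $1/2<\|t(\xi)\|_q<1$.*

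*b) There are $c=c(q,r)>0$ and $\eta_0=\eta_0(k,q,r,\theta)>0$ with the following property. Let $U$ be an $\eta_0$-embedding, let $\xi,\xi'$ differ in exactly $k$ places, and let $x,x'$ be within $\eta_0$ of $Ut(\xi),Ut(\xi')$, respectively. Then $\|x\|,\|x'\|\in[1/2,2]$, and for every $\bar x\in B$,*

$$\max\{D(x,\bar x),D(x',\bar x)\}\ge c\,\omega,\qquad\max\{\|x-\bar x\|,\|x'-\bar x\|\}\ge c\,\omega^{1/q}.$$

*Proof.* Averaging the constraints and applying Hölder's inequality gives

$$1\le t_0+\frac\theta n\sum_{i=1}^n\xi_it_i\le(1+\omega)^{1-1/q}\|t\|_q\qquad(t\in Q(\xi)).$$

The point $t(\xi)$ is feasible and gives equality. Strict convexity yields uniqueness, and a) follows.

Write $t=t(\xi)$ and $t'=t(\xi')$. Then

$$\|t-t'\|_q\ge(\omega/2)^{1/q},\qquad\frac{\|(t+t')/2\|_q^q}{\|t\|_q^q}=\frac{1+\omega/2}{1+\omega}\le1-\frac\omega4.$$

Hence $\|t\|_q^r-\|(t+t')/2\|_q^r\ge2^{-r}\omega/(4q)$. The norms of $x$, $x'$, $x-x'$ and $m=(x+x')/2$ differ from the corresponding norms in $\ell_q^N$ by at most $4\eta_0$. For small $\eta_0$, item b) now follows from the triangle inequality and the identity

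$$\tfrac12[D(x,\bar x)+D(x',\bar x)]=\tfrac12[f(x)+f(x')]-f(m)+D(m,\bar x).\qquad∎$$

### 4.1 Lower bounds with relative errors

We begin with $\ell_p$, where the construction is explicit and needs no enlargement.

**Proposition 4.2.** *Let $B=\ell_p$, $r=p\ge2$, $0<\sigma\le1$ and $k\ge1$. With $\sigma$-answers, every $k$-step method has Bregman error at least $c(p)(\sigma^p/k)^{1/(p-1)}$ on the normal cone operators in $\mathcal T_0$. This remains true if all answers have $\epsilon=0$.*

*Proof.* By Lemma 2.2 a), there is $C_p\ge1$ with $D(x,y)+D(y,x)\le C_pD(x,y)$. Take $q=p$ and $\theta=\sigma/C_p$. Let $u_i,u_i^*$, $i\ge0$, be the unit vectors and coordinate functionals. We use $T=N_K$, where

$$K=\{x:x_0+\theta\xi_ix_i\ge1,\ 1\le i\le n\}.$$

The signs are fixed gradually. Let $I$, initially empty, be the set of indices whose signs have been fixed.

**Sign rule.** At a query $(y,\lambda)$, choose $i\in\{1,\dots,n\}\setminus I$ maximizing $|\langle u_i^*,y\rangle|$. Choose $\xi_i$ so that $-\xi_i\langle u_i^*,y\rangle=|\langle u_i^*,y\rangle|$, and add $i$ to $I$.

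After this step, $\tau=\max_{i\in I}(1-y_0-\theta\xi_iy_i)$ equals the maximum over all $i\le n$, however the other signs are chosen. If $\tau\le0$, answer $(y,0,0)$. Otherwise let $j\in I$ attain the maximum and put $\tilde x=y+\tau u_0$. Then $f'(\tilde x)-f'(y)=\tau'u_0^*$ with $\tau'>0$, and

$$v=-\lambda\tau'(u_0^*+\theta\xi_ju_j^*)\in N_K(\tilde x).$$

The triple $(\tilde x,v,0)$ is a $\sigma$-answer, because

$$\|e\|\,\|\tilde x-y\|=\lambda\theta\tau\tau'=\lambda\theta[D(\tilde x,y)+D(y,\tilde x)]\le\sigma\lambda D(\tilde x,y).$$

After $k$ queries, $k$ signs remain free. Setting them all to $1$, or all to $-1$, gives two operators consistent with every answer. Their closest zeros are $t(\xi)$ and $t(\xi')$, so Lemma 4.1 applies. ∎

In a general space there are no coordinates in which $f$ separates. We replace the move along $u_0$ by a radial move, along which $f'$ is known by homogeneity. We also modify $K$ so that distant queries can be answered without knowing any sign.

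**Theorem 4.3.** *Suppose that $\ell_q$, $2\le q<\infty$, is finitely representable in $B$, and let $0<\sigma\le1$. There are $c=c(q,r)>0$ and $k_0=k_0(B,q,r,\sigma)$ such that the following holds for $k\ge k_0$. With $\sigma$-answers, the Bregman error and the norm error of every $k$-step method on the normal cone operators in $\mathcal T_0$ are at least*

$$c\Big(\frac{\sigma^q}{k}\Big)^{\frac1{q-1}}\qquad\text{and}\qquad c\Big(\frac{\sigma^q}{k}\Big)^{\frac1{q(q-1)}},$$

*respectively. No restriction is placed on the parameters $\lambda>0$.*

*Proof.* **Step 1: constants.** Put $\theta=\sigma/100$. Choose $\alpha\in(0,1/4]$ so that, whenever $\|z\|=1$ and $\|y-z\|\le\alpha$,

$$\|f'(y)-f'(z)\|\le\theta,\qquad\|f'(y/\|y\|)-f'(z)\|\le\theta,\tag{8}$$

$$D(\rho y,y)\ge\tfrac14(\rho^{r-1}-1)\|\rho y-y\|\qquad\text{for }1\le\rho\le(1-2\alpha)^{-1}.\tag{9}$$

Condition (8) is possible by H3. For (9), note that $D(\rho y,y)=\|y\|^r\int_1^\rho(s^{r-1}-1)\,ds$. Its ratio to $(\rho^{r-1}-1)\|\rho y-y\|$ therefore tends to $1/2$ as $\rho\downarrow1$ and $\|y\|\to1$.

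Next choose $\beta\in(0,\alpha/2]$ so that, whenever $\|z\|=1$, $\|y-z\|>\alpha$ and $\|\pi-z\|\le2\beta$,

$$\|f'(z)-f'(\pi)\|\,\|y-z\|+2\beta\|f'(y)-f'(\pi)\|\le\sigma D(z,y).\tag{10}$$

To see that this is possible, divide both sides by $(1+\|y\|)^r$. The right side is then bounded away from zero, by H2 for bounded $y$ and by (5) for large $y$. The left side tends to zero uniformly as $\beta\to0$, by H3.

Finally, with the notation (7), choose $k_0$ so that $5\omega^{1/q}\le\beta$ for $k\ge k_0$, and fix such a $k$.

**Step 2: the sets.** Let $U:\ell_q^{n+1}\to B$ be an $\eta$-embedding with range $E$, where $\eta\le1$ will be fixed in Step 3. We arrange that $z=U(1,0,\dots,0)$ has norm one, and put

$$z^*=f'(z),\qquad Px=x-\langle z^*,x\rangle z.$$

Extend the coordinate functionals of $E$ with indices $1,\dots,n$ to $u_i^*\in B^*$ with $\|u_i^*\|\le2$. They vanish at $z$, so

$$|\langle u_i^*,x\rangle|\le2\|Px\|,\qquad\operatorname{dist}(x,E)\le\|Px\|.\tag{11}$$

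For $I\subset\{1,\dots,n\}$ and signs $\xi_i$, $i\in I$, define

$$\psi_I(x)=\max\Big\{4\|Px\|-\beta\langle z^*,x\rangle,\ \max_{i\in I}\big(-\xi_i\langle u_i^*,x\rangle\big)\Big\},$$

$$\gamma_I(x)=\langle z^*,x\rangle-\theta\,[\psi_I(x)+12\operatorname{dist}(x,E)],\qquad K_I=\{x:\gamma_I(x)\ge1\}.$$

For $I=\emptyset$ the inner maximum is omitted. For $I=\{1,\dots,n\}$ we drop the subscript.

The function $\psi_I$ is sublinear and $9$-Lipschitz. Thus $\gamma_I$ is concave, positively homogeneous and $2$-Lipschitz, and its supergradients lie within $21\theta$ of $z^*$. Also $\gamma\le\gamma_I$ and $\gamma(z)=1$. The operator will be $T=N_K$.

**Step 3: the closest zero.** Let $\hat x$ be the point of least norm in $K$, and put $R=\|\hat x\|\le1$. By homogeneity, $\gamma(\hat x)=1$ and $\|x\|\ge R\gamma(x)$ for all $x$. We have $\langle z^*,\hat x\rangle\le R\le1$ and

$$1\le(1+\theta\beta)\langle z^*,\hat x\rangle-4\theta\|P\hat x\|.$$

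These inequalities give $\|P\hat x\|\le\beta/4$ and $\langle z^*,\hat x\rangle\ge1-\theta\beta$. Hence $\|\hat x-z\|\le\beta$ and $1-R\le\theta$.

We claim that $\hat x\in E$. Let $w\in E$ be nearest to $\hat x$, and put $d=\|w-\hat x\|$ and $\tau=\langle z^*,w-\hat x\rangle$. Then $|\tau|\le d\le\beta$ and $\|w-z\|\le\alpha$. The derivative of the norm at $w$ is $f'(w/\|w\|)$, so convexity and (8) give

$$\|w\|\le R+\tau+\theta d.$$

On the other hand, $\gamma(w)\ge1+\tau-9\theta d+12\theta d$. Therefore

$$0\le\|w\|-R\gamma(w)\le(1-R)\tau+(1-3R)\theta d\le(2-3R)\theta d.$$

Since $R\ge0.99$, this forces $d=0$.

Write $\hat x=U\hat t$ and let $\eta\to0$, with $k$ and $\xi$ fixed. The functional $z^*\circ U$ has norm at most $1+\eta$ and zeroth coordinate $1$, so it converges to $t\mapsto t_0$. Consequently $\gamma\circ U$ converges, uniformly on bounded sets, to

$$\gamma^\infty(t)=t_0-\theta\max\Big\{4\|(t_1,\dots,t_n)\|_q-\beta t_0,\ \max_i(-\xi_it_i)\Big\}.$$

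Since $4\omega^{1/q}-\beta\le-\omega^{1/q}\le-h$, we have $\gamma^\infty(t(\xi))=1$. Thus $\limsup R\le\|t(\xi)\|_q$. Every cluster point of $\hat t$ satisfies $\gamma^\infty\ge1$ and so belongs to $Q(\xi)$. Lemma 4.1 a) now shows that $\hat t\to t(\xi)$.

There are finitely many sign vectors. We may therefore fix $\eta\le\eta_0$ and $U$ so that

$$\|\hat x-Ut(\xi)\|\le\eta_0\qquad\text{for every }\xi.\tag{12}$$

**Step 4: the answers.** At each query $(y,\lambda)$ apply the sign rule of Proposition 4.2. Then $\gamma(y)=\gamma_I(y)$ for every completion of the signs. We give an answer that is valid for all completions.

*Case 1: $\|y-z\|\le\alpha$.* If $\gamma_I(y)\ge1$, answer $(y,0,0)$. Otherwise $1-2\alpha\le\gamma_I(y)<1$. Put $\rho=1/\gamma_I(y)$ and $\tilde x=\rho y$, so that $\gamma(\tilde x)=\gamma_I(\tilde x)=1$.

Let $g$ be a supergradient of $\gamma_I$ at $\tilde x$. For $x\in K$ we have $\langle g,x-\tilde x\rangle\ge\gamma_I(x)-1\ge0$. Hence

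$$v=-\lambda(\rho^{r-1}-1)g\in N_K(\tilde x),\qquad e=\lambda(\rho^{r-1}-1)(f'(y)-g).$$

By (8), $\|f'(y)-g\|\le22\theta$. By (9), $\|e\|\,\|\tilde x-y\|\le88\theta\lambda D(\tilde x,y)$. Thus $(\tilde x,v,0)$ is a $\sigma$-answer.

*Case 2: $\|y-z\|>\alpha$.* Let $\pi$ minimize $D(\cdot,y)$ on $K_\emptyset$, and put $v=\lambda[f'(y)-f'(\pi)]$. Since $K\subset K_\emptyset$,

$$\langle v,x-\pi\rangle\le0\qquad(x\in K).\tag{13}$$

Write $\zeta=\langle z^*,\pi\rangle$. From $\gamma_\emptyset(\pi)\ge1$ we get $\zeta\ge(1+\theta\beta)^{-1}\ge1-\beta$. Consider first two situations.

- If $2\|P\pi\|\ge\beta\zeta$, then (11) gives $\gamma(\pi)=\gamma_\emptyset(\pi)\ge1$.
- If $2\|P\pi\|<\beta\zeta$ and $\zeta\ge1+\beta$, then (11) gives $\gamma(\pi)\ge\zeta(1-7\theta\beta)\ge1$.

In both, $\pi\in K$, and $(\pi,v,0)$ is an exact answer by (13).

In the remaining situation, $\|\pi-z\|\le\|P\pi\|+|\zeta-1|\le2\beta$. We answer $(z,v,\epsilon)$ with $\epsilon=\langle v,\pi-z\rangle$. Since $z\in K$, (13) gives $\epsilon\ge0$ and $\langle v,x-z\rangle\le\epsilon$ on $K$. Also $\langle v',x-z\rangle\ge0$ for every $v'\in N_K(x)$. Hence $v\in T^\epsilon(z)$. The residual is $e=\lambda[f'(z)-f'(\pi)]$, so (10) implies (3).

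**Step 5: conclusion.** After $k$ queries, set the $k$ free signs all to $1$, or all to $-1$. Both operators are consistent with the answers, so the method returns the same point for both. By (12) and Lemma 4.1 b), they belong to $\mathcal T_0$ and give the asserted bounds. ∎

In particular, suppose that for some $\sigma>0$ and $a>0$ there are methods with Bregman error $O(k^{-a})$ on $\mathcal T_0$. Then, by the Maurey–Pisier theorem, $B$ has cotype $s$ for every $s>1+1/a$.

### 4.2 The case of no errors: $\sigma=0$

The exact answer at $y=0$ solves the problem for a normal cone operator. For any $T\in\mathcal T_\kappa$, it approximates $\hat x$ arbitrarily well as $\lambda\to0$; see (17) below. A lower bound for exact answers therefore needs $\kappa>0$ and a restriction on the parameters.

**Theorem 4.4.** *Let $\kappa,\underline\lambda>0$ and $k\ge1$. Even with exact answers, every $k$-step method whose parameters are at least $\underline\lambda$ has Bregman error at least $c(r)\min\{1,\kappa\underline\lambda\}/k$ on $\mathcal T_\kappa$.*

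*Proof.* Put $c_r=2^{-|r-2|}$ and $N=3k+1$. Use (7) with $q=2$ and $\theta^2=\min\{1,c_r\kappa\underline\lambda/2\}$. Denote the Euclidean norm on $\mathbb R^N$ by $|\cdot|$ and the first unit vector by $u_0$.

Let $\tau>0$ be small. Take an $\eta$-embedding $U:\ell_2^N\to B$ with $\|Uu_0\|=1$, and put $G=\nabla(f\circ U)$. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their gradients [15, Theorem 25.7]. Thus, for small $\eta$,

$$\big|G(x)-|x|^{r-2}x\big|\le c_r\tau\qquad(1/2\le|x|\le2).\tag{14}$$

**The operators.** Given orthonormal vectors $u_0,\dots,u_n$, write $x_i=\langle u_i,x\rangle$. Define $M_0=0$ and, for $1\le i\le n$,

$$s_i(x)=1-i\tau-x_0-\theta x_i,\qquad w_i=2\max\{s_i-M_{i-1},0\},\qquad M_i=M_{i-1}+w_i.$$

This is an over-relaxed version of the running maximum in Skorokhod's reflection map. It satisfies

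$$s_i\le\tfrac12(M_{i-1}+M_i)=M_i-\tfrac12w_i,\quad\text{with equality if }w_i>0.\tag{15}$$

Put

$$A_m(x)=-\frac1\kappa\sum_{i=1}^m w_i(x)(u_0+\theta u_i),\qquad Z=\{x:x_0\ge\tfrac12,\ |x-x_0u_0|\le1\}.$$

For two points $x,x'$, let $d_i=M_i(x)-M_i(x')$. By (15) and $w_i\ge0$,

$$\kappa\langle A_m(x)-A_m(x'),x-x'\rangle=\sum_{i\le m}[w_i(x)-w_i(x')][s_i(x)-s_i(x')]\ge\sum_{i\le m}\frac{d_i^2-d_{i-1}^2}2\ge0.$$

So $A_m$ is continuous and monotone, and $A_m+N_Z$ is maximal monotone. Define

$$T(Ux)=\{v\in B^*:U^*v\in A_n(x)+N_Z(x)\},$$

with $T$ empty outside $U(Z)$. This operator is maximal monotone. Indeed, its values are invariant under adding $\ker U^*$. A pair monotonically related to its graph therefore has its first component in the range of $U$, and maximality in $\mathbb R^N$ applies.

Since $Z+\mathbb R_+u_0\subset Z$, every $v\in T(Ux)$ satisfies

$$\|v\|\ge-\langle v,Uu_0\rangle\ge M_n(x)/\kappa.$$

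It follows that $S=U(\{x\in Z:s_i(x)\le0\text{ for all }i\})$. Moreover, $U(x+M_n(x)u_0)\in S$ for $x\in Z$, by (15). This proves (4).

**The answers.** At the $m$-th query $(y,\lambda)$, choose a unit vector $u_m$ orthogonal to $u_0,\dots,u_{m-1}$, to $U^*f'(y)$, and to the points of $\mathbb R^N$ used in previous answers. By coercivity there is a solution $x$ of

$$0\in A_m(x)+N_Z(x)+\lambda[G(x)-U^*f'(y)].$$

Answer with $\tilde x=Ux$, $v=\lambda[f'(y)-f'(\tilde x)]$ and $\epsilon=0$.

All later vectors $u_j$ will be orthogonal to $x$. We show that $s_j(x)\le M_m(x)$ for $j>m$. This implies $A_n(x)=A_m(x)$, so the answer is exact for $T$.

If $x_0\ge1$, then $s_j(x)\le0$. Otherwise $1/2\le|x|\le2$. The $u_m$-component of the inclusion is

$$\lambda\langle G(x),u_m\rangle+\nu x_m=\theta w_m/\kappa\qquad\text{for some }\nu\ge0.$$

If $x_m>0$, (14) gives $c_r(x_m-\tau)\le\theta w_m/(\kappa\underline\lambda)$. Whatever the sign of $x_m$, we thus have $\theta x_m\le w_m/2+\tau$. By (15),

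$$s_j(x)\le s_m(x)+\theta x_m-\tau\le s_m(x)+\tfrac12w_m\le M_m(x).$$

**Conclusion.** After $k$ queries, choose orthonormal vectors $u_{k+1},\dots,u_n$ orthogonal to $u_0,\dots,u_k$ and to the $k$ answer points. This is possible because $N=3k+1$. Reversing these $k$ vectors gives a second operator with the same answers.

Extend $u_0,\dots,u_n$ to an orthonormal basis. In its coordinates, the two operators correspond to sign vectors that differ in $k$ places. For either sign vector $\xi$, the point $t(\xi)$ lies in $Z$ and $Ut(\xi)$ is a zero. The closest zero $U\hat t$ therefore satisfies $|\hat t|\le(1+\eta)^2|t(\xi)|$, and $\hat t$ violates the constraints of $Q(\xi)$ by at most $n\tau$.

By compactness and Lemma 4.1 a), $\hat t\to t(\xi)$ as $\tau,\eta\to0$, uniformly in the basis. Taking $\tau$ and then $\eta$ small at the outset, we can apply Lemma 4.1 b) with $\omega=\theta^2/(2k)$. ∎

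### 4.3 Optimality of the hybrid method

In this subsection $B$ is a closed subspace of an $L^p$ space, $1<p<\infty$, and $r=p$. We run Algorithm I on $T\in\mathcal T_\kappa$ with $0<\underline\lambda\le\lambda_k\le\overline\lambda$. Write $D_k=D(\tilde x^k,x^k)$ and assume that, for some $\sigma\in[0,1]$,

$$\|e^k\|\,\|\tilde x^k-x^k\|\le\sigma\lambda_kD_k\qquad\text{for all }k.\tag{16}$$

All $\sigma$-answers satisfy (16), but (16) also permits $\epsilon_k>0$ when $\sigma=0$. The letters $c,C,C_0$ denote positive constants depending only on $p,\kappa,\underline\lambda,\overline\lambda$.

Put $u^k=-v^k/\lambda_k$ and $b_k=\langle u^k,\tilde x^k\rangle-\epsilon_k/\lambda_k$, so that $H_k=\{x:\langle u^k,x\rangle\ge b_k\}$. The constraints in step 3 are affine, so there are multipliers $\alpha_k,\beta_k\ge0$ with

$$f'(x^{k+1})=\alpha_kf'(x^k)+\beta_ku^k,$$

$$\alpha_k\langle f'(x^k),x^{k+1}-x^k\rangle=0,\qquad\beta_k(\langle u^k,x^{k+1}\rangle-b_k)=0.$$

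We call these the *multiplier relations*.

**Lemma 4.5.** *If $\delta_k>0$, then:*

*a) $\tilde x^k\ne x^k$ and $\|\tilde x^k\|\le C$.*

*b) $c\Delta_k\le\beta_kD_k\le C\Delta_k$.*

*c) $\delta_k\le C\big(\|\tilde x^k-x^k\|+\kappa\|f'(\tilde x^k)-f'(x^k)\|+\sqrt{\kappa D_k}\big)$.*

*d) Either $D_k\le C_0\Delta_k$, or $\|\tilde x^k-x^k\|\le C_0\sigma\|x^{k+1}-x^k\|$.*

*Proof.* Write $x=x^k$, $x^+=x^{k+1}$, $\tilde x=\tilde x^k$, $g=f'(\tilde x)-f'(x)$ and $\bar e=e^k/\lambda_k$. Then $u^k=g-\bar e$.

If $\tilde x=x$, (2)–(3) give $x\in S$, contradicting $\delta_k>0$. Hence $\|\bar e\|\le D_k/\|\tilde x-x\|\le\|g\|$, and $\|u^k\|\le2\|g\|$. The quantity

$$a:=b_k-\langle u^k,x\rangle=D(x,\tilde x)+D_k-\langle\bar e,\tilde x-x\rangle-\epsilon_k/\lambda_k$$

lies between $D(x,\tilde x)$ and $D(x,\tilde x)+2D_k$, by (3). By Lemma 2.2 a), it is comparable to $D_k$. As $\hat x\in H_k$,

$$D(x,\tilde x)\le a\le\langle u^k,\hat x-x\rangle\le8\|g\|.$$

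By (5), the left side grows like $\|\tilde x\|^p$, while the right side is at most $8(\|\tilde x\|^{p-1}+2^{p-1})$. This proves a).

The multiplier relations give

$$\beta_ka=\langle f'(x^+),x^+-x\rangle=\Delta_k+D(x,x^+).$$

Together with (6) and Lemma 2.2 a), this proves b).

We have $\delta_k\le C(\|\hat x\|-\|x\|)\le C\operatorname{dist}(x,S)$. Item c) follows from Lemma 2.1 at $\tilde x$, since $\|v^k\|\le2\overline\lambda\|g\|$ and $\epsilon_k\le\overline\lambda D_k$.

Finally, as in [4, Lemma 4.1 c)], the three-point identity, $x^+\in H_k$ and (3) give

$$D(x^+,x)-D(x^+,\tilde x)=D_k+\langle g,x^+-\tilde x\rangle\ge\langle\bar e,x^+-x\rangle.$$

By Lemma 2.2 a), (6) and (16),

$$D_k\le C\Big(2\Delta_k+\sigma D_k\frac{\|x^+-x\|}{\|\tilde x-x\|}\Big).$$

This gives d) with $C_0=4C$. ∎

**Theorem 4.6.** *Under the assumptions of this subsection, the following hold for all $k\ge1$.*

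*a) If $p\ge2$ or $\sigma=0$, then*
$$D(\hat x,x^k)\le C\Big[\frac1k+\Big(\frac{\sigma^p}k\Big)^{1/(p-1)}\Big].$$

*b) If $p<2$ and $\kappa=0$, then $D(\hat x,x^k)\le C/k$.*

*Proof.* By (6) it suffices to bound $\delta_k$, and we need only consider indices with $\delta_k>0$.

For b), either alternative in Lemma 4.5 d) gives $\|\tilde x^k-x^k\|^2\le C\Delta_k$, by Lemma 2.2 b) and (6). Lemma 4.5 c) then yields $\delta_k-\delta_{k+1}\ge c\delta_k^2$. Hence $\delta_k\le C/k$.

For a), call $k$ *regular* if $D_k\le C_0\Delta_k$. At regular indices $\beta_k\ge c$, by Lemma 4.5 b). An irregular index requires $\sigma>0$, and hence $p\ge2$. At such an index, Lemmas 2.2 and 4.5 give

$$\delta_k\le C\|\tilde x^k-x^k\|\le C\sigma\|x^{k+1}-x^k\|\le C\sigma\Delta_k^{1/p}.$$

Put $\delta_*=f(\hat x)/4\ge c$. If $\delta_k>\delta_*$, then $\Delta_k\ge c$. For irregular indices this follows from the last display. For regular ones it follows from Lemmas 4.5 c) and 2.2 b), which give $D_k\ge c$. So at most $C$ indices have $\delta_k>\delta_*$.

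Now fix $0<\delta\le\delta_*$ and consider the interval of indices

$$\mathcal I=\{k:\delta<\delta_k\le2\delta\}.$$

We have $\sum_{k\in\mathcal I}\Delta_k\le2\delta$. Hence $\mathcal I$ contains at most $C\sigma^p\delta^{1-p}$ irregular indices. We next show that it contains at most $C/\delta$ regular ones.

For $\mu>0$, let $z$ solve $-\mu f'(z)\in T(z)$; it exists by [4, Lemma 2.1]. Monotonicity gives $\langle f'(z),\hat x-z\rangle\ge0$. Consequently $\|z\|\le\|\hat x\|$, and (4) gives

$$D(\hat x,z)\le f(\hat x)-f(z)\le C\operatorname{dist}(z,S)\le C\kappa\mu.\tag{17}$$

Take $\mu=c\delta$, with $c$ so small that the right side is at most $\delta/2$. Define

$$\Phi_k=\langle f'(x^k),z-x^k\rangle=f(z)-f(x^k)-D(z,x^k).$$

By (6), (17) and Lemma 2.2 a),

$$|\Phi_k|\le C\delta\qquad\text{whenever }\delta_k\le2\delta.\tag{18}$$

The multiplier relations give

$$\Phi_{k+1}=\alpha_k\Phi_k+\beta_k(\langle u^k,z\rangle-b_k).\tag{19}$$

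Let $k\in\mathcal I$. Testing $v^k\in T^{\epsilon_k}(\tilde x^k)$ against $-\mu f'(z)\in T(z)$, we obtain

$$\lambda_k(\langle u^k,z\rangle-b_k)\ge\mu\langle f'(z),z-\tilde x^k\rangle\ge\mu[f(z)-f(\tilde x^k)]\ge\mu\big(\tfrac12\delta-C\sqrt{D_k}\big).$$

The last inequality uses $\delta_k>\delta$, (17) and Lemma 2.2 b). The bounds on $\lambda_k$ then yield

$$\langle u^k,z\rangle-b_k\ge c\delta^2-C\delta\sqrt{D_k}.\tag{20}$$

To estimate $\alpha_k$, evaluate the first multiplier relation at $x^{k+1}$. This gives

$$(\alpha_k-1)\,pf(x^k)=p\Delta_k-\beta_kb_k,$$

where $f(x^k)\ge f(\hat x)/2\ge c$. By (5),

$$b_k=(p-1)[f(\tilde x^k)-f(x^k)]+D_k-\lambda_k^{-1}\big(\langle e^k,\tilde x^k\rangle+\epsilon_k\big).$$

Either $e^k=0$, or $p\ge2$ and Lemma 2.2 c) gives $\|e^k\|/\lambda_k\le D_k/\|\tilde x^k-x^k\|\le C\sqrt{D_k}$. Also $\epsilon_k/\lambda_k\le D_k\le C$. Hence $|b_k|\le C\sqrt{D_k}$, and

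$$|\alpha_k-1|\le C\big(\Delta_k+\beta_k\sqrt{D_k}\big).\tag{21}$$

Combining (18)–(21),

$$\Phi_{k+1}-\Phi_k\ge c\beta_k\delta^2-C\beta_k\delta\sqrt{D_k}-C\Delta_k\ge\tfrac c2\beta_k\delta^2-C'\Delta_k.$$

The second inequality follows from Young's inequality and $\beta_kD_k\le C\Delta_k$. Sum over any finite subinterval of $\mathcal I$ and use (18) at both ends. This gives $\sum_{k\in\mathcal I}\beta_k\le C/\delta$, which bounds the number of regular indices as claimed.

Thus $\mathcal I$ has at most $C(\delta^{-1}+\sigma^p\delta^{1-p})$ elements. Summing over the levels $\delta=2^{-j}\delta_*$ visited up to step $k$, we get

$$k\le C\big(\delta_k^{-1}+\sigma^p\delta_k^{1-p}\big).$$

One of the two terms accounts for at least half of the right side, and a) follows. ∎

Let $\mathcal E_k$ be the infimum of the Bregman errors on $\mathcal T_\kappa$, with $\sigma$-answers, over all $k$-step methods with parameters in $[\underline\lambda,\overline\lambda]$.

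**Corollary 4.7.** *Let $B$ be an infinite dimensional $L^p$ space, or $W^{m,p}(\Omega)$ with its usual $p$-sum norm on a nonempty open set $\Omega$. Let $r=p\in(1,\infty)$. In each of the following cases, Algorithm I attains the stated order.*

*a) If $\sigma=0$ and $\kappa>0$, then $\mathcal E_k\asymp k^{-1}$.*

*b) If $\sigma\in(0,1]$ is fixed, $p\ge2$ and $\kappa\ge0$, then $\mathcal E_k\asymp k^{-1/(p-1)}$ as $k\to\infty$. The optimal norm error has order $k^{-1/(p(p-1))}$.*

*c) If $\sigma\in(0,1]$ is fixed, $p<2$ and $\kappa=0$, then $\mathcal E_k\asymp k^{-1}$ as $k\to\infty$.*

*d) If $B=\ell_p$, $p\ge2$ and $\kappa>0$, then $\mathcal E_k\asymp k^{-1}+(\sigma^p/k)^{1/(p-1)}$, uniformly in $k\ge1$ and $\sigma\in[0,1]$.*

*Proof.* These spaces are isometric to closed subspaces of $L^p$ spaces. They contain $\ell_p$ isometrically, through disjointly supported functions. The lower bounds in a), b) and c) follow, respectively, from Theorem 4.4, Theorem 4.3 with $q=p$, and Theorem 4.3 with $q=2$. For d), combine Proposition 4.2 with Theorem 4.4. The upper bounds follow from Theorem 4.6 and, for the norm error, Lemma 2.2 b). ∎

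By d), a run of $k$ steps in $\ell_p$, $p>2$, retains the accuracy order of exact subproblems if and only if its tolerance is $O(k^{-(p-2)/p})$.

The lower bounds are for deterministic methods, and their hard operators depend on $k$. When $p<2$ and both $\sigma$ and $\kappa$ are positive, we have proved a lower bound of order $1/k$ but have not determined the optimal order.
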